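# Projection by Peeling: An output-sensitive algorithm for polytopes with sparse degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for the facets of the $d$-dimensional projection of a rational polytope in halfspace form. The Equality Set Projection algorithm is known to be output-polynomial when no facet is degenerate, that is, when no facet is the image of a face of higher dimension. We allow any number of degenerate facets, with preimages of any dimension, provided that they are sparsely connected. Let $\kappa$ be the core number of their adjacency graph. Our running time per facet is a polynomial in $\kappa$ and the input size, multiplied by McMullen's upper bound for $\kappa$ points in dimension $d-1$. The total time is therefore linear in the number of facets when $\kappa\le d+O(1)$, and output-polynomial when $\kappa$ is logarithmic in the size of the input and output. Unless FPT = W[1], the term $O(1)$ cannot be replaced by an unbounded, nondecreasing, computable function of $d$. The worst-case dependence on $\kappa$ is $\varphi^\kappa$, where $\varphi$ is the golden ratio, and this base is optimal under the Strong Exponential Time Hypothesis.

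## 1 Introduction

Eliminating variables from a system of linear inequalities is a basic step in reachability analysis, constraint programming and polyhedral combinatorics. Given a rational polytope

$$P=\{(x,y)\in\mathbb R^d\times\mathbb R^k \mid Cx+Dy\le b\}$$

of bit size $L$, the task is to list the $n_f$ facets of its projection $Q=\pi(P)$, where $\pi(x,y)=x$. Since $n_f$ can be exponential in $L$, one asks for an *output-polynomial* algorithm, whose time is polynomial in $L+n_f$. Such an algorithm cannot afford to list the vertices of $Q$.

A facet of $Q$ is *degenerate* if its preimage in $P$ has dimension greater than $d-1$. The Equality Set Projection (ESP) algorithm of Jones, Kerrigan and Maciejowski [12] takes time linear in $n_f$ when there is no such facet. On meeting one it calls itself recursively, and only finite termination is then guaranteed [12, Theorem 22 and Section 7]. Degeneracy arises easily: a constraint on $x$ alone typically causes it. It also cannot be handled in full generality, because an output-polynomial algorithm for all inputs would imply P = NP [21].

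In this paper we bound the cost of degeneracy in terms of how the degenerate facets are arranged. Join two of them when they share a ridge. Let $\kappa$ be the *core number* of this graph, the least integer $\kappa\ge0$ such that every nonempty subgraph has a vertex of degree at most $\kappa$. Our main result, Theorem 12, computes the facets of a full-dimensional $Q$ with $d\ge3$ in time

$$n_f\,(L+\kappa)^{O(1)}\;U(\kappa,d-1), \tag{1}$$

where $U$ is the function in the Upper Bound Theorem. This factor is at most $2d^{e+1}$ if $\kappa\le d+e$, and it is always at most $2\varphi^\kappa$. The linear dependence on $n_f$, known for ESP when the graph is empty, thus extends to $\kappa\le d+O(1)$. Neither the number of degenerate facets, nor their degrees, nor the dimensions of their preimages need be bounded.

Theorem 11 is a more general version that works at any level of the face lattice and disregards degeneracy of bounded dimension. Theorem 17 shows, under standard complexity assumptions, that neither the range $d+O(1)$ nor the base $\varphi$ can be improved.

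### 1.1 Related Work

Output-polynomial algorithms under non-degeneracy assumptions are due to Amenta and Ziegler [1], to the authors of ESP [12] and to Tiwary [21, Theorem 4]. Tiwary also proved, building on Freund and Orlin [11], that it is NP-complete to decide whether a list of inequalities fails to describe $Q$ [21, Theorem 1].

Projection is equivalent to parametric linear programming [14], where degeneracy can be removed by lexicographic perturbation [13]. The work is then governed by the number of regions of the perturbed problem, rather than by $n_f$. Methods that grow an inner approximation [10, 16] accept any degeneracy, but they compute every vertex of $Q$. We use such a method only on auxiliary polytopes.

The closest ideas come from the adjacency decomposition method for symmetric convex hull problems [6, 8, 9]. There, Balinski's theorem [5] is used to stop the search once fewer than $d$ facets remain untreated. This criterion is also applied within the recursion, solved subproblems are stored, and facets with few vertices are treated first. These are practical devices, and they are not presented with an output-polynomial bound. Our Lemma 4 is an algorithmic form of the argument behind Balinski's theorem and Klee's extension of it to larger separating sets [15].

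What is new here is the way this test is combined with the exchange of ridges between neighbouring facets, the resulting bound in terms of the core number, and the lower bounds. The minimum-degree ordering that we follow is the one of Matula and Beck [18], and one counting step follows Chiba and Nishizeki [7].

Section 2 sets up the geometry. Section 3 gives the algorithm and proves it correct, and Sections 4 to 6 construct its oracles. Sections 7 and 8 contain the upper and lower bounds, and Section 9 concludes. Two perturbation arguments are deferred to the appendices.

## Notation

The system defining $P$ has $q$ rows, and $C_E,D_E,b_E$ denote the rows indexed by $E$. We assume that $Q$ is full-dimensional, which can be arranged as in [12, Appendix B], and that $d\ge3$. The number of ridges of $Q$ is $n_r$, and $\varphi=(1+\sqrt5)/2$. Time is measured in bit operations. We use polynomial-time linear programming and the usual bounds on the size of vertices and optimal values [20]. Constants in $O(\cdot)$ in the upper bounds of Theorems 11 and 12 are absolute.

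## 2 Polytopes and Projections

### 2.1 Equality Sets and Degenerate Faces

For a nonempty face $F$ of $Q$, let $\pi^{-1}(F)=\{(x,y)\in P\mid x\in F\}$. The *equality set* $E(F)$ consists of the rows that are tight on all of $\pi^{-1}(F)$. Put

$$\delta(F)=\dim\pi^{-1}(F)-\dim F,$$

and call $F$ *degenerate* if $\delta(F)>0$.

**Proposition 1.** [12, Section 2] *Let $E=E(F)$. Then $\pi^{-1}(F)$ is the face of $P$ on which $C_Ex+D_Ey=b_E$, these equations define its affine hull, and $\delta(F)=k-\operatorname{rank}D_E$. For nonempty faces, $G\subseteq F$ if and only if $E(G)\supseteq E(F)$.*

In particular, $G\subseteq F$ implies $\delta(G)\le\delta(F)$.

Faces are stored by their equality sets. If a face is presented by equations, its equality set is found with $q$ linear programs [12, Appendix A]. Its dimension, affine hull and a relative interior point then follow in time $L^{O(1)}$. These data are always computed from the equality set, so numbers do not grow during the search.

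For each face $F$ of positive dimension, fix coordinates on its affine hull with the origin at the computed relative interior point. Let $F^\circ$ be the polar of $F$ in these coordinates. We identify the facets of $F$ with the vertices of $F^\circ$. Two of them are neighbours in the graph of $F^\circ$ exactly when they share a ridge of $F$.

### 2.2 Cells, Walls and Core Numbers

Fix integers $0\le c\le d-2$ and $t\ge0$, and put $n=d-c$. The $n$-faces of $Q$ are called *cells* and the $(n-1)$-faces are called *walls*. A wall $G$ is *heavy* if $\delta(G)>t$, and *light* otherwise. The main case is $c=1$, $t=0$, where the cells are the facets and the heavy walls are the degenerate ridges.

**Definition 2.** For a set $\mathcal U$ of cells and $F\in\mathcal U$, let $\deg_{\mathcal U}(F)$ be the number of heavy walls $G\subset F$ such that every cell containing $G$ belongs to $\mathcal U$. Define

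$$\kappa_{c,t}=\max_{\mathcal U\ne\emptyset}\ \min_{F\in\mathcal U}\ \deg_{\mathcal U}(F).$$

Thus $\kappa_{1,t}$ is the core number of the graph whose vertices are the facets and whose edges are the heavy ridges. Both facets containing a degenerate ridge are degenerate, so

$$\kappa_{1,0}\le\kappa. \tag{2}$$

### 2.3 Test Directions

For $s>n\ge1$ let

$$U(s,n)=\binom{s-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{s-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1},$$

and let $U(s,n)=2$ for $0\le s\le n$. This function is nondecreasing in $s$. By the Upper Bound Theorem [19], an $n$-polytope with at most $s$ facets has at most $U(s,n)$ vertices, and dually. For $n\ge2$ and $e\ge0$,

$$U(s,n)\le2\varphi^s,\qquad U(n+e,n)\le 2n^e,\qquad U(s,n)\le2(s+1)^{\lfloor n/2\rfloor}. \tag{3}$$

The first bound holds because $\sum_j\binom{s-j}{j}$ is a Fibonacci number not exceeding $\varphi^s$. The second follows from $\binom{a+e}{e}\le(a+1)^e$, and the third is immediate.

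**Definition 3.** Let $S\subset\mathbb R^n$ be finite. If $S$ affinely spans $\mathbb R^n$, its *test directions* are the outer normals of the facets of $\operatorname{conv}S$. Otherwise they are the two opposite normals of one hyperplane containing $S$.

The next lemma certifies that a graph search is complete, although the neighbours of the vertices in $S$ have never been listed.

**Lemma 4.** *Let $K\subset\mathbb R^n$ be an $n$-polytope, $n\ge1$, and let $S\subseteq V$ be sets of its vertices. Suppose that*

1. *every neighbour of a vertex in $V\setminus S$ belongs to $V$, and*
2. *for each test direction $w$ of $S$, some vertex in $V$ maximises $w^Tz$ over $K$.*

*Then $V$ contains every vertex of $K$.*

*Proof.* Let $w$ be a test direction and suppose that $w^Tz\le\beta$ on $S$. Let $Z$ be the set of vertices with $w^Tz>\beta$. We claim that $Z\subseteq V$.

Assume that $Z$ is nonempty. From each of its vertices, an increasing edge path leads to the face maximising $w$, and the graph of that face is connected. Hence $Z$ induces a connected subgraph. It meets $V$ by condition 2 and is disjoint from $S$, so condition 1 proves the claim.

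Suppose that $S$ spans $\mathbb R^n$. A vertex of $K$ outside $S$ lies outside $\operatorname{conv}S$. It therefore violates a facet inequality of $\operatorname{conv}S$ and belongs to $V$ by the claim.

Otherwise, the claim shows that every vertex off the chosen hyperplane is in $V\setminus S$. The edges at any vertex span $\mathbb R^n$, so each vertex on the hyperplane has a neighbour off it. Condition 1 puts that vertex in $V$ as well. □

**Lemma 5.** *A set of $s$ rational points in $\mathbb R^n$, each of bit size at most $\ell$, has at most $U(s,n)$ test directions. They have bit size $(\ell+n)^{O(1)}$ and can be computed in time $(\ell+n+s)^{O(1)}U(s,n)$.*

This is standard, and Appendix A recalls the proof.

## 3 Algorithm Outline

The algorithm searches all the cells it knows about at the same time. The facets of a light wall can be listed directly, which allows the search to continue to the neighbouring walls. Heavy walls are set aside, and no recursive call is made on them.

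When the search stalls, we select the cell with the fewest walls set aside and apply Lemma 4 to it. Either the test reveals another heavy wall, or it proves that all the walls of the cell are known. In the second case we can read off the facets of its heavy walls. These walls then cease to obstruct the search in *every other cell* containing them. We call this peeling the cell.

Four oracles are used.

- **Shooting Oracle** $SHOOT(F,w)$ returns a facet of $F$ that, as a vertex of $F^\circ$, maximises $w$.
- **Adjacency Oracle** $ADJ(F,G,H)$ takes a cell $F$, a wall $G\subset F$ and a facet $H$ of $G$. It returns the other wall of $F$ containing $H$.
- **Ridge Oracle** $RDG(G)$ returns the facets of a light wall $G$.
- **Star Oracle** $STAR(G)$ returns all cells and all facets of $Q$ that contain the wall $G$.

A known cell is either *open* or *closed*. A known wall is *settled* once its facets have been computed. For each known cell $F$ we keep the set $V_F$ of its known walls and the subset $S_F$ of those that are unsettled. For each wall $G$ of $F$, the initially empty set $N(F,G)$ collects facets of $G$ found from neighbouring walls.

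---

**Algorithm 3.1** Projection by Peeling

**Input:** The polytope $P$ and the integers $c,t$.

**Output:** The facets of $Q$.

***Procedure*** $ADD(G)$. If $G$ is known, return. Otherwise mark it as known, call $STAR(G)$, and record the facets of $Q$ returned. For each cell $F$ returned, mark $F$ as known and open if it is new, and put $G$ in $V_F$. If $G$ is light, call $SETTLE(G,RDG(G))$.

***Procedure*** $SETTLE(G,\mathcal H)$. Mark $G$ as settled. For each cell $F\supset G$ and each $H\in\mathcal H$, compute $G'=ADJ(F,G,H)$, put $H$ in $N(F,G')$, and call $ADD(G')$.

***Main loop.***

1. Descend from $Q$ to a wall $G$ by $c+1$ calls to $SHOOT$ with $w=0$. Call $ADD(G)$.
2. While an open cell exists:
   - (a) Choose an open cell $F$ with $|S_F|$ smallest. Set $S\leftarrow S_F$.
   - (b) Regard $S$ as a set of vertices of $F^\circ$. For each of its test directions $w$, call $ADD(SHOOT(F,w))$.
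   - (c) If $S_F$ still equals $S$, compute for each $G\in S$
     $$\mathcal H_G=N(F,G)\cup\{G\cap G'\mid G'\in S,\ \dim(G\cap G')=n-2\}.$$
     Then close $F$ and call $SETTLE(G,\mathcal H_G)$ for each $G\in S$.
3. Report the recorded facets of $Q$.

---

**Theorem 6.** *Algorithm 3.1 returns all facets of $Q$. Every set $S$ chosen in step 2(a) has $|S|\le\kappa_{c,t}$. The number of iterations is at most the number of cells plus the number of heavy walls.*

*Proof.* The following statements hold between the steps of the main loop.

- (I1) If $G$ is a known wall, every cell $F\supset G$ is known and has $G\in V_F$.
- (I2) Every known unsettled wall is heavy.
- (I3) If $G$ is a settled wall of $F$, then each neighbour $G'$ of $G$ in $F^\circ$ is known, and $G\cap G'\in N(F,G')$.
- (I4) Every wall of a closed cell is known and settled.

The procedure $ADD$ ensures (I1) and (I2). The procedure $SETTLE$ ensures (I3), provided that it receives the correct list of facets. It remains to check step 2(c).

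Suppose that $S_F=S$ there. By (I3) and step 2(b), Lemma 4 applies with $K=F^\circ$ and $V=V_F$. Thus $V_F$ contains every wall of $F$. Each facet of a wall $G\in S$ has the form $G\cap G'$ for another wall $G'$ of $F$. If $G'$ is settled, this facet is in $N(F,G)$ by (I3). Otherwise $G'\in S$. Hence $\mathcal H_G$ is exactly the list of facets of $G$, and (I3) and (I4) are preserved.

Next, let $\mathcal U$ be the set of open cells in step 2(a), and let $G\in S_F$ for any $F\in\mathcal U$. The wall $G$ is heavy by (I2). All cells containing it are known by (I1), and none is closed by (I4). Therefore $|S_F|\le\deg_{\mathcal U}(F)$. Taking the minimum over $F\in\mathcal U$ gives $|S|\le\kappa_{c,t}$.

No heavy wall is settled in step 2(b). So if an iteration does not close $F$, then $S_F$ has gained a heavy wall, which by (I1) was not known before. This bounds the number of iterations.

At termination, (I1) and (I4) show that any wall sharing a cell with a known wall is known. The relation of sharing a cell connects all the walls of a polytope. This is trivial if the polytope is itself a cell. Otherwise it follows by induction on the dimension, since the facet graph is connected and each ridge contains a wall. Hence all walls are known. Every facet of $Q$ contains a wall and so has been recorded. □

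## 4 Shooting and Adjacency Oracles

Both oracles optimise over the polar of a face without listing its vertices.

**Proposition 7.** *For $w$ of bit size $L^{O(1)}$, the oracles $SHOOT$ and $ADJ$ run in time $L^{O(1)}$. The vertices of every polar $F^\circ$ have bit size $L^{O(1)}$.*

*Proof.* Write the coordinates on $\operatorname{aff}F$ as $x=x_0+J\xi$. Since $F=Q\cap\operatorname{aff}F$, linear programming duality gives

$$F^\circ=\{(CJ)^T\lambda\mid\lambda\ge0,\ D^T\lambda=0,\ (b-Cx_0)^T\lambda\le1\}. \tag{4}$$

Each vertex of $F^\circ$ is the image of a vertex of the pointed polyhedron of multipliers, which bounds its size.

For $SHOOT$, maximise $w^Ta$ over (4) and break ties by maximising the coordinates of $a$ in turn. The result is a vertex $a$, and the equation $a^T\xi=1$ defines the required facet.

For $ADJ$, take $\xi_H$ in the relative interior of $H$. The face $\{a\in F^\circ\mid a^T\xi_H=1\}$ is the segment joining the two walls of $F$ that contain $H$. Its endpoints are its lexicographic minimum and maximum. □

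## 5 Ridge Oracle

Restricting to the equality set of a light wall leaves at most $t$ variables to eliminate, as in [12, Lemma 31].

**Proposition 8.** *A face $G$ with $\dim G\ge1$ and $\delta(G)\le t$ has at most $q^{t+1}$ facets. They can be listed in time $q^{t+1}L^{O(1)}$.*

*Proof.* Let $E=E(G)$. For $x\in\operatorname{aff}G$, the solutions of $C_Ex+D_Ey=b_E$ have the form $y=y_0(x)+Z\eta$, where $y_0$ is affine and $Z$ has $\delta(G)$ columns. Put $M=DZ$ and $r(x)=b-Cx-Dy_0(x)$. Then

$$G=\{x\in\operatorname{aff}G\mid\exists\eta,\ M\eta\le r(x)\}.$$

By Farkas' lemma, $G$ is defined within its affine hull by the inequalities $\lambda^Tr(x)\ge0$, where $\lambda$ ranges over the extreme rays of $\{\lambda\ge0\mid M^T\lambda=0\}$.

The support of such a ray is a minimal dependent set of rows of $M$. It has at most $t+1$ elements and determines the ray. We try each of the at most $q^{t+1}$ possible supports, compute the face defined by the resulting inequality, and keep the faces of dimension $\dim G-1$. □

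## 6 Star Oracle

The cells containing a wall are determined by a polytope of dimension $c$, which we construct by inner approximation [16].

**Proposition 9.** *The oracle $STAR$ runs in time $L^{O(1)}n_f^{O(c+1)}$. For $c=1$ it runs in time $L^{O(1)}$.*

*Proof.* If $c=0$, the only cell is $Q$ and the only facet containing $G$ is $G$. Otherwise let $K$ be the face of $Q^\circ$ conjugate to $G$. It has dimension $c$. Its vertices correspond to the facets of $Q$ containing $G$, and its facets correspond to the cells containing $G$. We can optimise over $K$ by adding one equation to (4), and we work in coordinates on $\operatorname{aff}K$.

Start with $V=\emptyset$. Repeatedly set $S\leftarrow V$ and add to $V$ a maximising vertex of $K$ for each test direction of $S$. When a pass adds nothing, Lemma 4 with $S=V$ shows that $V$ is the vertex set of $K$. That pass has also computed the facets of $K$. Each gives a cell, namely the intersection of the facets of $Q$ corresponding to its vertices.

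If $K$ has $v$ vertices, there are at most $v+1$ passes, each of cost $(L+v)^{O(1)}U(v,c)$. We have $v\le n_f$, and $v=2$ when $c=1$. □

## 7 Complexity Analysis

All sets and the priorities $|S_F|$ are kept in balanced search trees. There are at most $2^q$ equality sets, so each operation costs $L^{O(1)}$. Each wall is made known once and settled once. For $c=1$ we also need the following count.

**Lemma 10.** *Let $c=1$. There are at most $\kappa_{1,t}n_f$ heavy ridges. Their numbers of facets sum to at most $2\kappa_{1,t}n_r$.*

*Proof.* In the graph of facets and heavy ridges, repeatedly remove a vertex of minimum degree. Assign each heavy ridge to whichever of its two facets is removed first. A facet receives at most $\kappa_{1,t}$ ridges, which proves the first claim.

Each facet of a ridge $G\subset F$ is the intersection of $G$ with another facet of $F$. Thus $G$ has fewer facets than $F$ has. The numbers of facets of the facets of $Q$ sum to $2n_r$, which proves the second claim. □

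**Theorem 11.** *For all $0\le c\le d-2$ and $t\ge0$, Algorithm 3.1 runs in time*

$$q^{t+1}L^{O(1)}\,n_f^{O(c+1)}\,U(\kappa_{c,t},d-c). \tag{5}$$

*For $c=1$ it runs in time*

$$(L+\kappa_{1,t})^{O(1)}\left(q^{t+1}n_r+n_f\,U(\kappa_{1,t},d-1)\right). \tag{6}$$

*Proof.* Exclude for the moment the work inside $ADD$ and $SETTLE$ and the reading of the sets $N(F,G)$. By Theorem 6, Lemma 5 and Proposition 7, an iteration then costs

$$(L+\kappa_{c,t})^{O(1)}U(\kappa_{c,t},d-c).$$

The excluded work consists of one call to $STAR$ for each wall, one call to $RDG$ for each light wall, and time $L^{O(1)}$ for each triple $(F,G,H)$ passed to $ADJ$.

A face of codimension $j$ is the intersection of $j$ facets of $Q$, so there are at most $n_f^j$ such faces. The numbers of cells, walls, triples and iterations are therefore $n_f^{O(c+1)}$. Also $\kappa_{c,t}\le n_f$. Propositions 8 and 9 now give (5).

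For $c=1$ there are $n_r$ walls, each lying in two cells. By Proposition 8 and Lemma 10, there are at most $2(q^{t+1}+2\kappa_{1,t})n_r$ triples. By Theorem 6 and Lemma 10, there are at most $(1+\kappa_{1,t})n_f$ iterations. This gives (6). □

**Theorem 12 (Main theorem).** *Let $P$ be a rational polytope whose projection $Q\subset\mathbb R^d$ is full-dimensional, with $d\ge3$. Let $\kappa$ be the core number of the adjacency graph of the degenerate facets of $Q$. Without knowledge of $\kappa$, Algorithm 3.1 with $c=1$, $t=0$ computes an irredundant description of $Q$ in time*

$$n_f\,(L+\kappa)^{O(1)}\,U(\kappa,d-1).$$

*In particular, the time is at most $n_fL^{O(1)}\varphi^\kappa(\kappa+1)^{O(1)}$, and it is at most $n_f(L+e)^{O(1)}d^{\,e}$ if $\kappa\le d+e$ with $e\ge0$.*

*Proof.* A non-degenerate facet contains at most $q$ ridges, by Proposition 8. The remaining ridges are edges of a graph with core number $\kappa$, so there are at most $\kappa n_f$ of them. Thus $n_r\le(q+\kappa)n_f$. Substitute this and (2) into (6), and apply (3). □

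The condition $\kappa\le d+O(1)$ holds if there are at most $d+O(1)$ degenerate facets. It also holds, whatever their number, if each has at most $d+O(1)$ degenerate neighbours. This includes every simplicial projection, however degenerate $P$ may be.

The theorem applies to convex hulls as well. Take $P$ to be the simplex of convex combinations of a finite point set. A facet is then degenerate exactly when it contains more than $d$ of the points.

**Remark 13.** The choices of $c$ and of $t\le k$ can all be run in parallel. By (3) and (5), the resulting algorithm is output-polynomial on every class for which, with some fixed $c$ and $t$,

$$\kappa_{c,t}\le d+O(1)\qquad\text{or}\qquad\kappa_{c,t}=O(\log(L+n_f)).$$

The case $\kappa_{c,t}=0$ already covers bounded $\delta$ on all facets, and hence bounded $k$. It also covers inputs on which the ESP recursion has bounded depth. Fixed $d$ is covered by the last bound in (3).

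We next consider a class that can be described directly in terms of the input. Call a polytope *generic with $N$ side constraints* if it is given as

$$\{(x,y)\mid C_0x+D_0y\le b_0,\ Ax\le a\},$$

where $A$ has $N$ rows and every set of at most $k$ rows of $D_0$ is linearly independent.

**Corollary 14.** *The projection of such a polytope has at most $N$ degenerate facets. Its facets can be computed in time $n_fL^{O(1)}\varphi^N$, and in time $n_fL^{O(1)}d^{\,e}$ if $N\le d+e$ with $e\ge0$.*

*Proof.* By duality, the inequality of a facet $F$ is a nonnegative combination of rows in $E(F)$ in which $y$ cancels. If the combination uses a row of the first block, it uses a dependent set of rows of $D_0$. This set has more than $k$ members, so $\operatorname{rank}D_{E(F)}=k$ and $F$ is not degenerate.

Otherwise $F$ lies in the hyperplane of a nonzero row of $A$. Each row accounts for at most one facet. Hence $\kappa\le N\le L$, and Theorem 12 applies. □

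For example, restricting a generic system to $x\ge0$, or to a simplex in $x$, preserves the linear dependence on $n_f$.

**Example 15.** Let $k=d$ and define $P$ by

$$x_i\ge0,\qquad x_i-y_j\le1,\qquad x_i+\textstyle\sum_{l}y_l\le1\qquad(1\le i,j\le d).$$

The fibre over $x\ge0$ is a $d$-simplex if $\max_ix_i<1$, a point if $\max_ix_i=1$, and empty otherwise. Thus $Q=[0,1]^d$, and the degenerate faces are the $2^d$ faces containing the origin.

ESP makes a recursive call on each of these with dimension between $2$ and $d-1$, so it takes exponential time even if it stores its results. There are also $2^d$ vertices, and the projection cone $\{\lambda\ge0\mid D^T\lambda=0\}$ has at least $d^{d+1}$ extreme rays. However, $\kappa=d-1$, and Algorithm 3.1 takes polynomial time.

## 8 Lower Bounds

The bounds in this section hold already for the inputs of Corollary 14. Both come from one construction, which uses Balas' formulation of the convex hull of a union [4].

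Let $R=\{x\mid Ax\le\mathbf1\}$ be a rational polytope whose $N$ rows define distinct facets. Let $I_1,\dots,I_m$ be *forbidden* sets of rows. Call a vertex of $R$ *free* if its set of tight rows contains no forbidden set.

**Lemma 16.** *One can construct in polynomial time a generic polytope with $N$ side constraints whose projection $Q$ satisfies $\frac12R\subseteq Q\subseteq R$, with $Q=R$ if and only if $R$ has no free vertex.*

*Proof.* Consider the system

$$x=\sum_{j=0}^mx^j,\qquad\sum_{j=0}^m\mu_j=1,\qquad\mu\ge0,\qquad Ax^0\le\tfrac12\mu_0\mathbf1,$$

$$Ax^j\le\mu_j\mathbf1,\qquad A_{I_j}x^j=\mu_j\mathbf1\qquad(1\le j\le m).$$

Since $R$ is bounded, this defines a polytope, and $\mu_j=0$ forces $x^j=0$. Its projection on $x$ is the convex hull of $\frac12R$ and the faces $\{x\in R\mid A_{I_j}x=\mathbf1\}$. A vertex of $R$ belongs to this hull exactly when it belongs to one of these faces, that is, when it is not free. Appendix B puts the system into the stated generic form. □

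A projection algorithm with a time bound in terms of $n_f$ therefore detects free vertices. We run it for the time allowed when $n_f=N$. There is no free vertex exactly when it stops within that time and reports the facets of $R$.

We use two standard hypotheses. If FPT ≠ W[1], then cliques of size $p$ in graphs with $s$ vertices cannot be detected in time $f(p)s^{O(1)}$ for any computable $f$. The Strong Exponential Time Hypothesis (SETH) says that there is no $\sigma<1$ such that, for every $r$, satisfiability of $r$-CNF formulas in $\nu$ variables can be decided in time $O(2^{\sigma\nu})$.

**Theorem 17.** *Consider deterministic algorithms that list the facets of the projection of a generic polytope with $N$ side constraints.*

1. *Let $e(d)$ be computable, nondecreasing and unbounded. Unless FPT = W[1], no such algorithm is output-polynomial on the inputs with $N\le d+e(d)$.*
2. *Let $1<\gamma<\varphi$. Under SETH, no such algorithm runs in time $(L+n_f)^{O(1)}\gamma^N$.*

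*Since $\kappa\le N$ on these inputs, both statements also hold with $\kappa$ in place of $N$.*

*Proof.* (1) Take a graph with $s$ vertices and a clique size $p\ge2$. Add isolated vertices until $d=p(s-1)$ satisfies $d\ge3$ and $e(d)\ge p$. The number added is bounded by a computable function of $p$.

Let $R$ be the product of $p$ copies of the simplex

$$\{z\in\mathbb R^{s-1}\mid -z_i\le1\text{ for all }i,\ \textstyle\sum_iz_i\le1\}.$$

Then $N=ps=d+p\le d+e(d)$. Label the $s$ rows of each factor by the vertices of the graph. A vertex of $R$ has exactly one slack row in each factor, and every choice of these rows occurs.

Take any two factors and any labels $v,v'$ that are equal or non-adjacent. Forbid the set of all rows of these two factors except $v$ in the first and $v'$ in the second. The free vertices are then the ordered cliques of size $p$. By Lemma 16, an output-polynomial algorithm would detect them in time $f(p)s^{O(1)}$.

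(2) We encode groups of Boolean variables by blocks of rows, a device familiar from [17]. For integers $B$ and $j$, a *word* is a union of $j$ disjoint pairs of consecutive elements of $\{1,\dots,B-1\}$. There are $\binom{B-1-j}{j}$ words. The sum of these numbers over $j$ is the $B$th Fibonacci number, which is at least $\varphi^{B-2}$. Some $j$ therefore gives at least $\varphi^{B-2}/B$ words.

As $\gamma<\varphi$, we can fix $B$, $j\ge1$ and an integer $g$, depending only on $\gamma$, such that there are at least $2^g$ words and

$$B\log_2\gamma<g. \tag{7}$$

Fix a surjection from the words onto $\{0,1\}^g$.

Given an $r$-CNF formula in $\nu>g$ variables, divide the variables into $p=\lceil\nu/g\rceil$ groups of size at most $g$. Put $N=Bp$ and $d=2jp$. Let $R$ be the polar of the cyclic polytope with vertices $(i,i^2,\dots,i^d)$, $1\le i\le N$, taken about their centroid. Its description has polynomial size. By Gale's evenness condition [22, Theorem 0.7], the sets of tight rows at the vertices of $R$ are exactly the unions of $d/2$ disjoint pairs $\{i,i+1\}$, with indices taken modulo $N$.

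Divide the rows into $p$ consecutive blocks of length $B$. Forbid the last row of each block as a singleton, and forbid every set of $2j+1$ rows within a block. A vertex that contains none of these sets has exactly $2j$ tight rows in each block, since it has $2jp$ in all. None of its pairs crosses a block boundary, so it meets each block in a word. Conversely, every choice of $p$ words gives such a vertex. Through the surjection, these vertices encode truth assignments, and every assignment is encoded.

A clause involves at most $r$ blocks. For each choice of words in these blocks that falsifies the clause, forbid their union. This adds a constant number of sets per clause. All words have the same size, so an encoding vertex contains such a union exactly when it uses those words. Hence $R$ has a free vertex if and only if the formula is satisfiable.

The supposed algorithm would decide this in time $\nu^{O_r(1)}\gamma^{B(\nu/g+1)}$. By (7) this is $O(2^{\sigma\nu})$ for some $\sigma<1$ independent of $r$, contrary to SETH. □

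By (3), it follows under SETH that the factor $U(\kappa,d-1)$ in (1) cannot be replaced by $U(\kappa,d-1)^{1-\epsilon}$ for any fixed $\epsilon>0$. This remains so even if an arbitrary polynomial in $n_f$ is allowed.

## 9 Conclusion

Projection takes time linear in the number of facets whenever the degenerate facets form a graph with core number at most $d+O(1)$. Beyond this range, the additional cost is bounded by the Upper Bound Theorem applied to the core number. Under the hypotheses of Section 8, both the range and the worst-case exponential base are best possible.

These are worst-case results in exact arithmetic, and the algorithm has not been implemented. We have not optimised the polynomial factor in $L$, and we claim no gain over ESP on non-degenerate inputs. The lower bounds concern classes defined by the size of $\kappa$ or $N$, and leave room for other tractable classes with additional structure.

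## A Calculation of Test Directions

We prove Lemma 5. If $S$ does not span $\mathbb R^n$, Gaussian elimination gives a hyperplane containing it.

Otherwise, move the origin to the centroid of $n+1$ affinely independent points of $S$. The test directions are then the vertices of the polytope $T=\{w\mid z^Tw\le1,\ z\in S\}$, and they have the stated size. Perturb the right-hand sides symbolically by $\epsilon,\epsilon^2,\dots,\epsilon^s$. The perturbed polytope is simple and has at most $s$ facets, so it has at most $U(s,n)$ vertices. Every vertex of $T$ is the limit of at least one of them. Lexicographic reverse search [2, 3] lists the corresponding bases in polynomial time per basis.

## B Reduction to Generic Systems

We complete the proof of Lemma 16. Write the system constructed there as $P=\{(x,y)\mid Cx+Dy\le b\}$, of bit size $\ell$, and put $Q=\pi(P)$. Let $P^\tau$ be obtained by adding $\tau$ to every right-hand side.

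The polyhedron $P^1$ is bounded, so $\|y\|_\infty<M$ on it for an integer $M$ of bit size $\ell^{O(1)}$. For a vertex $u$ of $R$ outside $Q$, the value

$$\min\{\tau\mid Dy\le b-Cu+\tau\mathbf1\}$$

is positive and has bit size $\ell^{O(1)}$. We may therefore take $\theta=2^{-\ell^{O(1)}}\le\frac12$ such that no such vertex lies in $\pi(P^{2\theta})$.

Let $W$ be the $q\times k$ matrix with entries $W_{ij}=i^j$. All its $k\times k$ minors are nonzero. Each $k\times k$ minor of $D+\eta W$ is thus a nonzero polynomial in $\eta$, with coefficients of bit size $\ell^{O(1)}$. Cauchy's bound gives a common lower bound $2^{-\ell^{O(1)}}$ on the moduli of their nonzero roots. Choose a positive $\eta$ of polynomial bit size below this bound, small enough that $\|\eta Wy\|_\infty\le\theta$ whenever $\|y\|_\infty\le M$. Define

$$P_0=\{(x,y)\mid Cx+(D+\eta W)y\le b+\theta\mathbf1\}.$$

Then $P\subseteq P_0$. Any point of $P_0$ with $\|y\|_\infty\le M$ lies in $P^{2\theta}$, and so has $\|y\|_\infty<M$. Since $P_0$ is convex and contains $P$, it follows that $P_0\subseteq P^{2\theta}$.

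The polytope $\{(x,y)\in P_0\mid Ax\le\mathbf1\}$ is generic with $N$ side constraints. Its projection lies between $Q$ and $R$, and it omits every vertex of $R$ that $Q$ omits. It therefore has the properties required in Lemma 16.
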